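# Reproducibility of the cost in convex scenario programs with discarded support constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex scenario program in $d$ variables can be relaxed by a cascade that repeatedly solves it and discards $d$ scenarios, including those that support the solution. The feasibility guarantees of this scheme are well studied. We ask whether its cost is reproducible, and compare runs by the number of stages they need to reach a given cost. For every non-degenerate program with $d\ge2$, runs on nearly equal samples differ by at most a factor $d-1$, up to lower-order terms. With high probability, so do runs on independent samples. Hence the number of stages concentrates when $d=2$. It also concentrates in any dimension if deleting one scenario never displaces another from the set to be discarded. For every $d\ge3$ the factor $d-1$ is sharp: for a linear program, and for a fully-supported convex program, the normalized number of stages converges to an arcsine law on $[1,d-1]$. In a perturbed linear program, with probability bounded away from zero, the choice of one support scenario to discard at the outset changes the number of stages by a factor arbitrarily close to $d-1$.

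*Keywords:* Scenario approach; Sampling-and-discarding; Greedy matching; Concentration of measure; Arcsine law

## 1. Introduction

The scenario approach replaces an uncertain constraint by finitely many sampled ones, and bounds the probability that the resulting decision violates a new sample (Calafiore & Campi, 2005; Campi & Garatti, 2008). Discarding some samples lowers the cost in exchange for a weaker bound (Calafiore, 2010; Campi & Garatti, 2011). Romao, Papachristodoulou, and Margellos (2022) obtained a tight bound for a cascade that discards $d$ scenarios per stage, where $d$ is the number of variables. Romao, Margellos, and Papachristodoulou (2021, 2023) allowed any number $r$ of discards. Their scheme ends by discarding a remainder of $r \bmod d$ support scenarios, selected by an ordering of the sample. The 2023 paper notes that the cost depends on this ordering and leaves the dependence aside. Later analyses of the cascade (Calafiore, 2026a, 2026b) also address its risk.

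If the remainder is discarded last, the ordering is worth at most one stage. But what if it is discarded first, so that later stages can amplify the choice? The question is then how the cascade responds to a few scenarios, and this in turn governs whether two users with independent data obtain similar costs. We answer both questions for non-degenerate programs. Two runs can differ by a factor $d-1$ in the number of stages and, up to lower-order terms, by no more. The cascade is therefore reproducible in the plane. From dimension three on, its cost can stay random as the sample grows, even while its violation probability converges.

Repeated removal of support sets is also used to reject outliers (Sim & Hartley, 2006). It resembles convex hull peeling, which has a deterministic limit (Calder & Smart, 2020). We view it as a greedy matching in a hypergraph. The standard approximation bound for such matchings (see Besser & Poloczek, 2017) gives a factor $d$, which yields no concentration in any dimension $d\geq2$. For $d=2$, our deterministic inequality is the classical alternating-path property of greedy matchings (see Karp, Vazirani, & Vazirani, 1990). Yoshida and Zhou (2021) study how many edges of a greedy matching can change, rather than its size. The probabilistic step is a standard use of an inequality of Talagrand (1995). To our knowledge, the factor $d-1$ for $d\ge3$, the resulting guarantees on the cost, and their sharpness under i.i.d. sampling are new.

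Section 2 fixes notation and Section 3 describes the removal scheme. Section 4 gives a motivating example and the main results, and Section 5 shows that they are sharp. The proofs of the theorems are in the Appendices.

## 2. Background on scenario programs

Let $S=\{\delta_1,\dots,\delta_m\}$ be i.i.d. samples from a distribution $\mathbb P$. Each scenario carries its index as a *label*. Two samples share a scenario if both the label and the value agree. For $T\subset S$, let $J(T)$ be the optimal value of

$$\underset{x\in\mathcal X}{\text{minimize}}\ \ c^\top x\qquad\text{subject to}\ \ g(x,\delta)\le0,\quad\delta\in T,\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is closed and convex with non-empty interior, and $g(\cdot,\delta)$ is convex. Throughout, $d\ge2$ and all random quantities are assumed measurable. The violation probability of $x$ is $V(x)=\mathbb P\{\delta:g(x,\delta)>0\}$.

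**Definition 1** (*Support set*)**.** The support set of $T$ is $\operatorname{supp}(T)=\{s\in T:J(T\setminus\{s\})<J(T)\}$.

When solutions are unique, these are the scenarios whose removal changes the solution. There are at most $d$ of them (Calafiore & Campi, 2005).

**Assumption 1** (*Non-degeneracy*)**.** For every $m$, with probability one, each $T\subset S$ with $|T|\ge d$ has a unique solution, and $J(\operatorname{supp}(T))=J(T)$.

A program is *fully-supported* if, with probability one, each such $T$ has a unique solution and exactly $d$ support scenarios. Fully-supported programs are non-degenerate (Romao et al., 2022).

## 3. The cascade and the placement of the remainder

For $|T|\ge d$, let $B(T)$ be $\operatorname{supp}(T)$ completed to $d$ elements with the smallest remaining labels of $T$. This is the rule of Romao et al. (2022). No completion is needed for fully-supported programs. The cascade sets

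$$T_0=S,\qquad T_{k+1}=T_k\setminus B(T_k)\quad\text{while }|T_k|\ge d.$$

We write $x_k^\star(S)$ for the solution on $T_k$ and $J_k(S)=J(T_k)$ for its cost, with $J_k(S)=-\infty$ once fewer than $d$ scenarios remain. The number of stages needed to reach the cost $h$ is

$$N_h(S)=\min\{k:J_k(S)\le h\}.$$

Thus $J_k(S)>h$ if and only if $N_h(S)>k$.

Define the *rank* of a $d$-element set $e$ as the pair consisting of $J(e)$ and minus the sum of its labels. Ranks are compared lexicographically.

**Lemma 1.** *Under Assumption 1, $B(T)$ is the unique $d$-subset of $T$ of largest rank, and $J(B(T))=J(T)$. In particular, $B(T')=B(T)$ whenever $B(T)\subset T'\subset T$.*

**Proof.** A subset of $T$ that omits a support scenario has cost below $J(T)$. A subset that contains $\operatorname{supp}(T)$ has cost $J(T)$. Among the $d$-subsets of the second kind, $B(T)$ alone has the smallest sum of labels. ∎

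Write $r=q_1d+q_2$ with $0\le q_2<d$. The scheme of Romao et al. (2023) performs $q_1$ stages, discards a set $M\subset B(T_{q_1})$ of $q_2$ scenarios, and solves once more. We recall its guarantee for comparison only.

**Theorem 1** (Romao et al., 2022, 2023)**.** *Let $\lceil r\rceil_d=d\lceil r/d\rceil$ and $m>\lceil r\rceil_d+d$, and let $M$ have the smallest labels in $B(T_{q_1})$. If the program is fully-supported, or if it is non-degenerate and $q_2=0$, the final solution $x^\star$ satisfies*

$$\mathbb P^m\{V(x^\star)>\epsilon\}\le\sum_{i=0}^{\lceil r\rceil_d+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.$$

One could instead take $M$ from $B(T_i)$ for some $i<q_1$, and perform the other $q_1-i$ stages afterwards. By Lemma 1, deleting $M$ does not affect the stages before $i$. Hence, for every placement and every ordering, the final cost is

$$J_{q_1}(S\setminus M)\quad\text{for some }M\subset S,\ |M|<d.\tag{2}$$

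We study the costs in (2), and make no feasibility claim for placements other than the last.

A simple bound serves as a benchmark. Let $C_h(S)$ be the least number of scenarios that meet every $d$-subset of cost above $h$. The first $N_h(S)$ discarded sets are disjoint subsets of this kind, and their union meets all such subsets. So $N_h\le C_h\le dN_h$. Since $C_h(S)\le C_h(S')+|S\setminus S'|$, we obtain

$$N_h(S)\le d\,N_h(S')+|S\setminus S'|.\tag{3}$$

## 4. Comparing the cost of two runs

### 4.1. A motivating example

Fix $d\ge3$ and $0\le\eta\le1/4$. A scenario consists of a *type* and an independent *depth* $t$, uniform on $[0,d]$. The probability of a type is its weight in the table divided by the total weight $2d-2$. The index $j$ ranges over $3,\dots,d$.

| Type | Weight | Constraints |
|---|---|---|
| $1$ | $1+\eta$ | $x_1\ge-t$ if $t\le1$; $\ x_1\ge-3d-t$ if $t>1$ |
| $2$ | $1$ | $x_2\ge-t$ |
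| $+j$ | $1-3\eta$ if $j=3$, otherwise $1$ | $x_j\ge(2d-t)(x_1-x_2)$; also $x_1\ge-d-t$ if $t\le1$ |
| $-j$ | $1$ | $x_j\ge(2d-t)(x_2-x_1)$ |
| $0$ | $2\eta$ | $x_2\ge-t$ and $x_3\ge(2d-t)(x_1-x_2)$ |

With $\gamma=1/(4d^2)$, the linear program $\mathrm{LP}_\eta$ is

$$\text{minimize}\ \ x_1+\gamma x_2+\gamma^2\sum_{j\ge3}x_j\quad\text{over}\ \ x_1\ge-5d,\ \ x_2\ge-2d,\ \ x_j\ge0,$$

subject to the sampled constraints. Call a scenario *critical* if it has type $1$ or $+j$ and depth at most $1$. For this program we always take $h=-2d$.

**Lemma 2.** *At the solution of $\mathrm{LP}_\eta$, each coordinate in turn equals its largest lower bound. The program satisfies Assumption 1. Its cost exceeds $h+1$ if a critical scenario is present, and is below $h-1$ otherwise.*

**Proof.** The largest lower bound on $x_j$, $j\ge3$, is $2d$-Lipschitz in each of $x_1$ and $x_2$. Since $2d(d-2)\gamma^2<\gamma$, raising $x_1$ or $x_2$ above its largest lower bound increases the cost. This gives the first claim and uniqueness.

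Almost surely the depths are distinct and $x_1\ne x_2$. Each coordinate is then set either by $\mathcal X$ or by a single scenario, which we call its *winner*. Removing a winner changes the solution, and the winners alone reproduce it. So Assumption 1 holds.

Finally, the cost differs from $x_1$ by at most $2d\gamma+10d^3\gamma^2<1/2$. We have $x_1\ge-d-1$ if a critical scenario is present, and $x_1\le-3d-1$ otherwise. ∎

Thus $N_h$ counts the stages needed to discard all critical scenarios. Call a stage *up* if $x_1>x_2$ and *down* if $x_1<x_2$. As long as the types involved are not exhausted and the $d$ winners are distinct, the cascade behaves as follows.

- The winner of $x_2$ is the shallowest remaining scenario of type $2$ or $0$.
- In an up stage, the winner of $x_j$ is the shallowest of type $+j$, or of type $+3$ or $0$ when $j=3$. In a down stage, it is the shallowest of type $-j$.
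- In *phase one*, which lasts while critical scenarios of type $1$ remain, the shallowest of these is the winner of $x_1$.
- After phase one, every stage is down. The winner of $x_1$ is the shallowest remaining critical scenario, or the shallowest of type $1$ if no critical scenario is left.

Now take $\eta=0$. Consider a sample with $\ell$ critical scenarios of each of the types $1,+3,\dots,+d$, and an ample supply of types $2$ and $-j$. Suppose that types $1$ and $2$ alternate in depth, starting with a scenario $s$ of type $1$. Every stage of phase one is then up and discards $d-1$ critical scenarios, so $N_h(S)=\ell$.

If $s$ is deleted, every stage is down and discards one critical scenario, so $N_h(S\setminus\{s\})=(d-1)\ell-1$. One deletion has multiplied the number of stages by almost $d-1$.

### 4.2. Main results

In the example, deleting $s$ displaces $d-2$ other scenarios from the support set. The following optional assumption excludes such displacement. For fully-supported programs in the plane, it says that the disjoint support sets in Fig. 1(b) of Romao et al. (2023) never occur. Romao et al. (2021) use overlap of support sets to sharpen the feasibility bound.

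**Assumption 2** (*Overlap*)**.** For every $m$, with probability one, $B(T)\setminus\{s\}\subset B(T\setminus\{s\})$ for all $T\subset S$ with $|T|>d$ and all $s\in T$.

In this subsection Assumption 1 is in force. We set $\lambda=1$ if Assumption 2 holds, and $\lambda=d-1$ otherwise.

**Theorem 2.** *Let $S$ and $S'$ be finite sets of labelled scenarios, each having the almost-sure properties just assumed. For every $h\in\mathbb R$,*

$$N_h(S)\le\lambda N_h(S')+|S\setminus S'|.\tag{4}$$

*In particular, for every $M\subset S$ and every $k$,*

$$J_{\lambda k}(S\setminus M)\le J_k(S),\qquad J_{\lambda k+|M|}(S)\le J_k(S\setminus M).\tag{5}$$

When $\lambda=1$, an additional discard never raises the final cost, wherever it is placed, and it is worth at most one stage.

The next result compares independent samples. To cover all the schemes in (2), including orderings chosen after seeing the data, define

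$$\underline J_k(S)=\min_{|M|<d}J_k(S\setminus M),\qquad\overline J_k(S)=\max_{|M|<d}J_k(S\setminus M).$$

**Theorem 3.** *Let $k,k'\ge0$ be integers with $\rho=k'-\lambda k-d>0$, and put*

$$\theta=\exp\left(-\frac{\rho^2}{4d(k'+1)}\right).$$

*(a) For every $h\in\mathbb R$, $\ \mathbb P^m\{\underline J_k(S)\le h\}\cdot\mathbb P^m\{\overline J_{k'}(S)>h\}\le\theta$.*

*(b) If $S$ and $S'$ are independent samples of size $m\ge(k+2)d$, then*

$$\mathbb P^{2m}\{\overline J_{k'}(S')>\underline J_k(S)\}\le\theta\,(1+\ln(1/\theta)).$$

The bound depends neither on $\mathbb P$ nor on $m$. For fixed $d$ and a fixed confidence level, a second user matches the cost that the first reached in $k$ stages by running $\lambda k+O(\sqrt k)$ stages.

**Corollary 1.** *If $a_m\to\infty$ and $N_h(S)/a_m$ converges in distribution, the limit is supported in $[a,\lambda a]$ for some $a\ge0$. In particular, it is deterministic if $d=2$ or Assumption 2 holds.*

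**Proof.** Suppose the support contains $a$ and $b>\lambda a$. For small $\varepsilon>0$, take $k=\lfloor(a+\varepsilon)a_m\rfloor$ and $k'=\lfloor(b-\varepsilon)a_m\rfloor$. Both probabilities in Theorem 3(a) stay bounded away from zero while $\theta\to0$, a contradiction. ∎

These results give concentration of the number of stages when $\lambda=1$. They do not assert that the cost converges as $m\to\infty$.

## 5. Examples attaining the factor $d-1$

The sample in Section 4.1 was chosen by hand. We now show that the same effect occurs under i.i.d. sampling from a fixed distribution. Let

$$n=\frac{m}{2d(d-1)}.$$

This is the expected number of scenarios per unit depth for a type of weight one.

### 5.1. An arcsine law for the cost

Let $A$ have the arcsine law, $\Pr\{A\le a\}=\frac2\pi\arcsin\sqrt a$ for $a\in[0,1]$.

**Theorem 4.** *Fix $d\ge3$, consider $\mathrm{LP}_0$, and let $m\to\infty$ with $k/n\to\kappa\in(1,d-1)$.*

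*(a) $N_h(S)/n$ converges in distribution to $1+(d-2)A$. Consequently $J_k(S)>h+1$ with probability tending to*

$$\frac2\pi\arccos\sqrt{\frac{\kappa-1}{d-2}},$$

*and $J_k(S)<h-1$ otherwise.*

*(b) $V(x_k^\star(S))-kd/m\to0$ in probability.*

*(c) There is a fully-supported convex program in $d$ variables, not depending on $m$, for which (a) holds with $h=5d$.*

The limit law has support $[1,d-1]$. Hence the factor $d-1$ in Theorem 3 and Corollary 1 cannot be reduced, even for fully-supported programs.

For instance, take $d=3$ and discard $3/8$ of the sample in $\mathrm{LP}_0$. The violation probability tends to $3/8$, so Theorem 1 is attained to first order. Yet the cost exceeds $-5$ with probability tending to $1/2$, and is below $-7$ otherwise.

### 5.2. The effect of the ordering

The program $\mathrm{LP}_0$ relies on types $1$ and $2$ being equally likely. For $\eta>0$ they are not, and type $0$ creates a feedback that locks in the direction of the first stages.

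**Theorem 5.** *Fix $d\ge3$ and $0<\eta\le1/4$, and consider $\mathrm{LP}_\eta$. Let $s_1$ and $s_2$ be the shallowest scenarios of types $1$ and $2$. There are events, with probability bounded away from zero as $m\to\infty$, on which $s_1,s_2\in\operatorname{supp}(S)$ and*

$$N_h(S)=N_h(S\setminus\{s_2\})=(1+\eta+o(1))\,n,$$

$$N_h(S\setminus\{s_1\})=(d-1-2\eta+o(1))\,n.$$

Take $r=q_1d+1$, with $q_1/n$ tending to a limit in $(1+\eta,\,d-1-2\eta)$. On these events, discarding the remainder last gives a cost below $h-1$. So does discarding it first, if the ordering selects $s_2$. If the ordering selects $s_1$, the cost exceeds $h+1$, which is worse than not discarding the remainder at all. The ratio of the stage counts tends to $d-1$ as $\eta\to0$.

The programs $\mathrm{LP}_\eta$ are non-degenerate but not fully-supported. On the events of Theorem 5, however, every stage counted has exactly $d$ support scenarios, so the completion rule plays no role.

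## 6. Conclusion

For non-degenerate convex scenario programs, we have determined how far two runs of the cascade can differ: by a factor $d-1$ in the number of stages, up to lower-order terms. In the plane, and under the overlap assumption, the number of stages concentrates and the placement of the remainder matters little. In every dimension $d\ge3$, the cost can remain random in the large-sample limit, and one early discard can decide it. Discarding the remainder last prevents the ordering from having this effect, but it does not remove the dependence on the sample.

## Appendix A. Proofs of Theorems 2 and 3

*Step 1: Inequality (4) with $\lambda=d-1$*

Let $E$ and $E'$ be the families of discarded sets of cost above $h$ in the cascades on $S$ and $S'$. Each family is pairwise disjoint, $|E|=N_h(S)$, and $|E'|=N_h(S')$. We first establish a blocking property:

(∗) *If $e\subset S'$ has $d$ elements, $J(e)>h$ and $e\notin E'$, then $e$ meets a member of $E'$ of strictly larger rank.*

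The cascade on $S'$ continues while $d$ scenarios remain, so some discarded set meets $e$. Let $e'$ be the first. All of $e$ is present at that stage, so Lemma 1 gives $J(e')\ge J(e)>h$, and thus $e'\in E'$. Then $e'\ne e$, and Lemma 1 shows that $e'$ has strictly larger rank. The same property holds with $S,E$ in place of $S',E'$.

At most $|S\setminus S'|$ members of $E$ are not contained in $S'$. Map each other $e\in E$ to a member of $E'$ that meets it and has at least its rank. Use $e$ itself if $e\in E'$, and use (∗) otherwise. It suffices to show that each $e'\in E'$ has at most $d-1$ preimages.

If $e'\in E$, it meets no other member of $E$ and has one preimage. Otherwise, its preimages are disjoint and each contains an element of $e'$. So it is enough to find an element of $e'$ that lies in no preimage.

- If $e'\not\subset S$, take an element outside $S$.
- If $e'\subset S$, then by (∗) it meets some $e\in E$ of strictly larger rank. This $e$ is not a preimage, and it is disjoint from every preimage. Take an element of $e\cap e'$.

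This proves (4).

*Step 2: Inequality (4) under Assumption 2*

First let $S'=S\setminus\{s\}$, and denote its cascade by $T_k'$. Suppose that $T_k'=T_k\setminus\{s_k\}$ for some $s_k\in T_k$, and that $|T_k'|\ge d$. By Assumption 2, $B(T_k)\setminus\{s_k\}\subset B(T_k')$. Hence $T'_{k+1}\subset T_{k+1}$, and these sets again differ by one element. By induction, $J_k(S')\le J_k(S)$.

If $s_k\in B(T_k)$, then $T_{k+1}\subset T_k'$. Otherwise $J_k(S')=J_k(S)$ by Lemma 1. In both cases $J_{k+1}(S)\le J_k(S')$. This also holds once $|T_k'|<d$, when both sides equal $-\infty$. Therefore

$$N_h(S')\le N_h(S)\le N_h(S')+1.$$

For general $S$ and $S'$, repeated use of these inequalities gives

$$N_h(S)\le N_h(S\cap S')+|S\setminus S'|\le N_h(S')+|S\setminus S'|.$$

For either value of $\lambda$, (5) follows by applying (4) to $S$ and $S\setminus M$ in both orders. This proves Theorem 2. ∎

*Step 3: Independent samples*

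For a set $\mathcal A$ of samples, define

$$D(S,\mathcal A)=\sup_{w\ge0,\ \|w\|_2=1}\ \inf_{S'\in\mathcal A}\ \sum_{i:\,\delta_i\ne\delta_i'}w_i .$$

Talagrand (1995, Theorem 4.1.1) proves that, for every $\zeta\ge0$,

$$\mathbb P^m(\mathcal A)\,\mathbb P^m\{D(S,\mathcal A)\ge\zeta\}\le e^{-\zeta^2/4}.$$

Discard the null set on which our assumptions fail, and let $\mathcal A=\{\underline J_k\le h\}$. Suppose that $\overline J_{k'}(S)>h$. Then $N_h(S\setminus M)\ge k'+1$ for some $M$. Let $R$ be the union of the first $k'+1$ sets discarded from $S\setminus M$. By Lemma 1, the cascade on $R$ discards the same sets, so $N_h(R)=k'+1$.

For any $S'\in\mathcal A$, choose $M'$ with $|M'|<d$ and $N_h(S'\setminus M')\le k$. Theorem 2, applied to $R$ and $S'\setminus M'$, yields

$$k'+1\le\lambda k+(d-1)+|R\setminus S'|.$$

Thus $S'$ differs from $S$ in at least $\rho$ of the $d(k'+1)$ labels of $R$. Equal weights on these labels give $D(S,\mathcal A)\ge\rho/\sqrt{d(k'+1)}$. This proves (a).

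For (b), let $F$ be the distribution function of $\underline J_k(S)$, which is finite because $m\ge(k+2)d$. By (a) and independence, the probability in question is at most $\mathbb E\min\{1,\theta/F(\underline J_k(S))\}$. The variable $F(\underline J_k(S))$ stochastically dominates a uniform variable on $[0,1]$. The expectation is therefore at most

$$\int_0^1\min\{1,\theta/v\}\,dv=\theta(1+\ln(1/\theta)).\qquad∎$$

## Appendix B. Proof of Theorem 4

*Step 1: The number of stages*

Let $n_1$ and $n_j$ count the critical scenarios of types $1$ and $+j$. Each is $(1+o(1))n$ in probability, and each type has $(d+o(1))n$ scenarios in total.

Since type $0$ is absent, a stage that follows the description in Section 4.1 has winners of $d$ different types. It thus discards at most one scenario of each type. With probability tending to one, no type is exhausted during the first $(d-\frac12)n$ stages, and the description applies to all of them.

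Phase one lasts $n_1$ stages. Let $G$ of them be up. These discard the $G$ shallowest scenarios of each type $+j$. Afterwards one critical scenario is discarded per stage, so

$$N_h(S)=n_1+\sum_{j=3}^d\max\{n_j-G,0\}.\tag{B.1}$$

The $\ell$th stage of phase one is up exactly when the $\ell$th shallowest scenario of type $1$ is shallower than the $\ell$th of type $2$. List the scenarios of these two types by increasing depth, and record $+1$ for type $1$ and $-1$ for type $2$. The partial sums $W$ form a simple symmetric random walk. It is independent of the number $L=(2+o(1))n$ of listed scenarios with depth at most $1$.

The $\ell$th step $+1$ precedes the $\ell$th step $-1$ exactly when it ends at a positive height. Hence

$$G=\tfrac12\big(Z+\max\{W_L,0\}\big),$$

where $Z$ counts those of the first $L$ steps that lie above the axis. By the arcsine law for sojourn times (Feller, 1968, Section III.4), $Z/L$ converges in distribution to $A$. Since $W_L/n\to0$ in probability, so does $G/n$.

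By (B.1), $N_h(S)/n$ converges to $1+(d-2)(1-A)$, and $1-A$ has the same law as $A$. Together with Lemma 2, this proves (a).

*Step 2: The violation probability*

With probability tending to one, stage $k$ comes after phase one and is down. Within each type, the scenarios violated by $x_k^\star(S)$ form an interval of depths starting at zero. By the Glivenko–Cantelli theorem, $V(x_k^\star(S))$ equals the fraction of violated samples up to $o(1)$. It remains to show that all but $o(n)$ of the $kd$ discarded scenarios are violated.

Every discarded scenario of type $1$, $2$ or $-j$ is violated. Let $f$ be the smallest remaining depth among the types $+3,\dots,+d$. A scenario of type $+j$ is violated if its depth is below $\min\{1,f\}$. This covers all those discarded after phase one.

Uniformly in $\ell\le n_1+1$, the $\ell$th shallowest scenario of each type has depth $\ell/n+o(1)$, in probability. Since $G\le n_1$, it follows that $\min\{1,f\}\ge G/n-o(1)$. The scenarios of type $+j$ discarded in phase one have depth at most $G/n+o(1)$. Only $o(n)$ of them can therefore be satisfied. This proves (b).

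*Step 3: A fully-supported version*

We modify $\mathrm{LP}_0$ so that every scenario competes for every coordinate and none wins twice. Attach to each scenario independent uniform variables $u_1,\dots,u_d$ on $[0,1]$.

*Scores.* For $j=1,\dots,d$, define $\psi_j(y,\delta)$ as follows.

- If $\delta$ imposes a lower bound on $x_j$ in $\mathrm{LP}_0$, let $\psi_j$ be $7d$ plus that bound, with $x_1-x_2$ replaced by $\tanh(y_1-y_2)$. Then $\psi_j\in[3d,9d]$.
- Otherwise let $\psi_j=1+u_j$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. Define recursively

$$\pi_j=\prod_{i<j}\chi(y_i-\varphi_i),\qquad\varphi_j=\psi_j\,\pi_j\Big(1-\tfrac12u_j(1-\pi_j)\Big).$$

Then $\varphi_j$ depends only on $y_1,\dots,y_{j-1}$ and $\delta$. It satisfies $0\le\varphi_j\le\psi_j$, with $\varphi_j=\psi_j$ when $\pi_j=1$. For $|T|\ge d$, consider the recursion

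$$y_j=\max_{\delta\in T}\varphi_j(y_1,\dots,y_{j-1},\delta),\qquad j=1,\dots,d.\tag{B.2}$$

*The maximizers in (B.2) are almost surely unique and distinct.* Fix $y$, with $y_1\ne y_2$ if $j\ge3$. The law of $\varphi_j(y,\delta)$ has no positive atom. Indeed, if $0<\pi_j<1$ it is a non-constant polynomial in $u_j$, on which $\pi_j$ does not depend. If $\pi_j=1$ it equals $\psi_j$, which is atomless.

Suppose the first $j-1$ maximizers are unique and distinct. Then $\varphi_j$ vanishes on them and is positive on the rest of $T$. The values $y_1,\dots,y_{j-1}$ are functions of those maximizers. Taking a union over their finitely many possible labels, and using independence, shows that a tie at step $j$ has probability zero. The same argument gives $y_2\ne y_1$ almost surely. The claim follows by induction.

*Convex realization.* Introduce variables $z_j\in[0,C_j]$, and put

$$\Theta_j(z)=K_j\sum_{i<j}(z_i+z_i^2),\qquad y_j(z)=z_j-\Theta_j(z),$$

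$$F_j(z,\delta)=\Theta_j(z)+\varphi_j(y_1(z),\dots,y_{j-1}(z),\delta).$$

The constants are chosen in order of $j$. On the box already fixed for $z_1,\dots,z_{j-1}$, the second term of $F_j$ has first and second derivatives bounded uniformly in $\delta$. So $K_j$ can be taken large enough to make $F_j$ convex and nondecreasing there. Then set $C_j=9d+\max\Theta_j$, with the maximum over that box.

Let $\mathcal X=\prod_j[0,C_j]$ and $g(z,\delta)=\max_j\{F_j(z,\delta)-z_j\}$. Outside the box, extend each $F_j$ convexly by the supremum of its tangent planes.

Define $z^\star$ recursively by $z_j^\star=\max_{\delta\in T}F_j(z^\star,\delta)$. This point is feasible, and $y(z^\star)$ solves (B.2). By monotonicity and induction on $j$, every feasible point dominates $z^\star$ coordinatewise. Thus $z^\star$ is the unique solution for any positive cost vector.

Deleting the $j$th maximizer leaves the first $j-1$ coordinates unchanged and lowers the $j$th. Deleting any scenario that is not a maximizer changes nothing. The program is therefore fully-supported.

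*Comparison with $\mathrm{LP}_0$.* Consider any of the stages described in Step 1. We claim that the winner of $x_j$ in $\mathrm{LP}_0$ is the $j$th maximizer in (B.2), and that $y_j$ equals its score $\psi_j$. Assume this for all $i<j$. The winner has the largest $\psi_j$, so it suffices to check that $y_i-\varphi_i\ge1$ for it whenever $i<j$.

If it imposes no bound on $x_i$, then $\varphi_i\le2$ while $y_i\ge3d$. The only other case is a critical scenario of type $+j$, with $i=1$, in an up stage. Up stages occur only in phase one, where $y_1-\varphi_1\ge d-1$. The claim follows, so the two cascades discard the same scenarios in these stages.

Take $c=(1,\gamma',\dots,\gamma')$, with $\gamma'>0$ and $\gamma'\sum_jC_j<1/2$. The cost is then within $1/2$ of $y_1$. We have $y_1\ge6d-1$ if a critical scenario remains, and $y_1\le4d-1$ otherwise. Hence (a) holds with $h=5d$. ∎

## Appendix C. Proof of Theorem 5

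Listed by increasing depth, the types form an i.i.d. sequence, which we extend to an infinite one. Let $\nu_\tau(\ell)$ count type $\tau$ among its first $\ell$ terms, and set

$$W_1=\nu_1-\nu_2,\qquad W_2=\nu_2-\nu_0-\nu_{+3},\qquad W_3=\nu_0+\nu_2-\nu_1.$$

Each is a random walk with drift $\eta/(2d-2)>0$. Let $\mathcal E$ be the event that the sequence starts with types $1,2$ and that

$$W_1(\ell)\ge0,\qquad W_2(\ell)\ge1,\qquad W_3(\ell)\ge-1\qquad\text{for all }\ell\ge2.\tag{C.1}$$

*Step 1: The event $\mathcal E$ has positive probability*

By the strong law of large numbers, there is an integer $L$ such that, with probability at least $1/2$, none of the three walks ever falls more than $L$ below its starting value.

After the prefix $(1,2)$, the walks equal $(0,1,0)$. The block $(1,2,0,1,2,0,1,2,1)$ respects (C.1) and raises each walk by one. The prefix followed by $L$ copies of this block has positive probability. Conditionally on it, (C.1) holds forever with probability at least $1/2$.

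*Step 2: The three runs*

Intersect $\mathcal E$ with the event that each type count, both in total and up to depth $1$, is within $n^{2/3}$ of its mean. The latter event has probability tending to one. It ensures that no type needed below is exhausted, and gives

$$n_1\sim(1+\eta)n,\qquad n_3\sim(1-3\eta)n,\qquad n_j\sim n\quad(j\ge4).$$

Call the scenarios of types $0$ and $+3$ the *upper group*. Counting by increasing depth, (C.1) implies the following for each $\ell$ in use.

1. The $\ell$th scenario of type $1$ precedes the $\ell$th of type $2$.
2. The $(\ell+1)$th of type $2$ precedes the $\ell$th of the upper group.
3. The $\ell$th among types $0$ and $2$ precedes the $(\ell+1)$th of type $1$.

*The runs on $S$ and $S\setminus\{s_2\}$.* Suppose the first $\ell-1$ stages of phase one were up. They discarded the first $\ell-1$ members of the upper group. By item 2, the next winner of $x_2$ has type $2$. It is the $\ell$th of that type in the first run, and the $(\ell+1)$th in the second. By item 1, the stage is up, and its $d$ winners are distinct.

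Hence all $n_1$ stages of phase one are up. Moreover, $s_1$ and $s_2$ both support the first program on $S$. The number $n_1$ exceeds $n_j$ for $j\ge4$. It also exceeds the number of upper-group scenarios of depth at most $1$, which is asymptotic to $(1-\eta)n$. No critical scenario survives phase one, so both runs have $N_h=n_1$.

*The run on $S\setminus\{s_1\}$.* Suppose the first $\ell-1$ stages of phase one were down. The winner of $x_1$ is then the $(\ell+1)$th scenario of type $1$, and the winner of $x_2$ is the $\ell$th among types $0$ and $2$. By item 3, the stage is down, and its $d$ winners are distinct.

Hence no scenario of a type $+j$ is discarded in phase one. Afterwards the critical ones are discarded one per stage, so

$$N_h(S\setminus\{s_1\})=n_1-1+\sum_{j=3}^dn_j=(d-1-2\eta+o(1))\,n.\qquad∎$$
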